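# Choosing the loss for early-stopped kernel boosting: An exact comparison of AdaBoost and LogitBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** With early stopping, the kernel versions of AdaBoost and LogitBoost both estimate the log-odds at the minimax rate. Rates cannot say which is more accurate, and parametric theory favors LogitBoost, whose loss is the likelihood. For a class of kernels with polynomial eigendecay, we compute the exact asymptotic error of early-stopped boosting with any smooth, strictly convex loss that targets the log-odds. The loss has no effect on the local noise level, and acts only by selecting a local bandwidth. As a result, the worst-case squared error of AdaBoost over a Hilbert ball is asymptotically never larger than that of LogitBoost. It is strictly smaller once the radius exceeds a threshold, even if AdaBoost is stopped by a data-driven rule and LogitBoost by an oracle. The ratio is unbounded over kernels; for the periodic Matérn-5/2 kernel in ten dimensions, it tends to 8 as the radius grows. The best loss is a third one, $e^{-u}-u$, whose risk is within an absolute constant (numerically, 1.24) of the minimax risk at every radius.

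## 1 Introduction

Anyone who boosts a binary response has to choose a loss. The usual candidates are the exponential loss of AdaBoost [9] and the logistic loss of LogitBoost [10]. Up to a factor of two, both have the log-odds as their population minimizer. In a well-specified parametric model the choice is easy: maximum likelihood is asymptotically efficient, for every quadratic measure of error at once.

Boosting is typically run in an infinite-dimensional space and regularized by early stopping. Optimal rates were obtained first for least squares [3, 16]. Wei, Yang and Wainwright [22] extended them to a class of losses that includes the exponential and the logistic. Later bounds for non-quadratic losses appear in [14, 18, 23]. These results determine the error only up to constant factors. In [22], those factors grow exponentially with the Hilbert norm of the target, and the two algorithms receive essentially the same guarantee.

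Sharper descriptions are available in two other settings. For least squares, the iterates are linear in the data and their risk can be computed [5, 13]. When the dimension is proportional to the sample size, there is an exact theory of boosting [24], and the likelihood is known not to be the optimal loss in general [1, 20]. Neither line of work settles the question raised by the two error curves shown side by side in Figure 1 of [22]. If both algorithms are stopped as well as possible, which is more accurate? Does some other loss improve on both?

This paper answers both questions. We derive the limit of the whole error curve, and from it the exact worst-case error over a Hilbert ball. To our knowledge, these are the first sharp constants for nonparametric early stopping with a non-quadratic loss. They show that the curvature of the loss should be proportional to the weight with which errors are measured. For the squared error used in [22], this places AdaBoost ahead of LogitBoost, and a loss of constant curvature ahead of both.

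Several ingredients have precedents. Silverman [19] showed that the weights in a smoothing spline act through a local bandwidth, and Cox and O'Sullivan [7] linearized penalized likelihood estimators. Our family of losses belongs to the Beta family of Buja, Stuetzle and Shen [4], who proposed tailoring the loss to control the bias of a misspecified model. Its constant-curvature member is used for covariate balancing [25]. We describe sequences of targets by a version of the defect measures of microlocal analysis [11]. Our lower bound for arbitrary estimators adapts the argument of Pinsker [15] through the van Trees inequality [2, 12]. Efromovich [8] gave sharp bounds of this kind for general regression models, and [6] compares smoothing splines with the minimax linear estimator.

Section 2 describes the losses and the algorithm. Section 3 states the main results, and Section 4 applies them to particular losses and kernels. The proofs are in Section 5, with the technical lemmas proved in Appendix A.

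## 2 Background and problem formulation

Let $x_1,\dots,x_n$ be fixed points, which may depend on $n$, in a compact metric space $\mathcal X$. We observe independent labels $Y_i\in\{0,1\}$ with
$$\mathbb P(Y_i=1)=p(f^*(x_i)),\qquad p(\theta)=1/(1+e^{-\theta}).$$
The Fisher information of one label is $\mathcal I(\theta)=p(\theta)(1-p(\theta))=1/(4\cosh^2(\theta/2))$.

### 2.1 Losses and their curvature

We call a loss $\phi(y,\theta)$ *admissible* if it is $C^3$ in $\theta$, has $\phi''>0$, and the function $\theta'\mapsto\mathbb E_\theta\,\phi(Y,\theta')$ is minimized at $\theta$ for every $\theta$. Its *curvature* is $h(\theta)=\mathbb E_\theta\,\phi''(Y,\theta)$.

The first-order condition forces $\phi'(y,\theta)=\omega(\theta)(p(\theta)-y)$ for some function $\omega$. Differentiating and taking expectations gives $h=\omega\mathcal I$, so that
$$\phi'(y,\theta)=h(\theta)\,\frac{p(\theta)-y}{\mathcal I(\theta)}. \tag{1}$$
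For each $a\in[0,1]$, the choice $h=\mathcal I^a$ in (1) defines an admissible loss $\phi_a$. In terms of the margin $u=(2y-1)\theta$, three members of this family are as follows.

| $a$ | Loss | Algorithm |
|---|---|---|
| $1$ | $\log(1+e^{-u})$ | LogitBoost |
| $1/2$ | $2e^{-u/2}$ | AdaBoost |
| $0$ | $e^{-u}-u$ | constant-curvature boosting |

The iterates for $2e^{-u/2}$ are twice those for $e^{-u}$ with half the step size, so this normalization simply reports AdaBoost on the log-odds scale. The negative gradient of $\phi_0$ is the working response $(y-p)/(p(1-p))$ of [10], used without the accompanying weights.

### 2.2 Boosting in a Hilbert ball

Let $\mathscr H$ be the reproducing kernel Hilbert space of a continuous kernel with $\mathbb K(x,x)\le1$. We assume that $f^*$ lies in the ball $\mathbb B(R)=\{f:\|f\|_{\mathscr H}\le R\}$.

Set $K_{ij}=\mathbb K(x_i,x_j)/n$ and $\langle y,z\rangle_n=n^{-1}\sum_iy_iz_i$. We identify a function with its vector of values at the design points, or with the corresponding diagonal matrix when it acts as a multiplier. Each $g\in\mathscr H$ has values $K^{1/2}w$ for a unique $w\in\operatorname{range}(K)$. We have $\|w\|_n\le\|g\|_{\mathscr H}$, with equality when $g$ lies in the span of the functions $\mathbb K(\cdot,x_i)$. A vector in $\operatorname{range}(K)$ is always extended to a function in this span.

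Kernel boosting is gradient descent in $\mathscr H$ on $\mathcal L_n(f)=n^{-1}\sum_i\phi(Y_i,f(x_i))$:
$$f^0=0,\qquad f^{t+1}=f^t-\alpha K\phi'(Y,f^t). \tag{2}$$
The step size is fixed and satisfies
$$0<\alpha\le1/M,\qquad M=\max_y\max_{|\theta|\le 2R+1}\phi''(y,\theta). \tag{3}$$

Given a positive $C^1$ weight $v$, we measure error by
$$\|f-f^*\|_v^2=\frac1n\sum_{i=1}^n v(f^*(x_i))\,\big(f(x_i)-f^*(x_i)\big)^2 .$$
The main case is $v\equiv1$, which is the error studied in [22]. The weight $v=\mathcal I/2$ gives the quadratic approximation to the Kullback–Leibler risk. Following [22], we call the smallest error along the path the *gold standard*.

## 3 Main results

### 3.1 Assumptions

Our conditions concern the ridge smoother $Q_t=tK(\mathrm{Id}+tK)^{-1}$. Fix $\rho\in(0,1)$ and put
$$T=n^{1/(1+\rho)},\qquad U=\lceil T\log n\rceil .$$

- **(A1) Bounded leverage.** There is a constant $C$ with $n(Q_t)_{ii}\le Ct^\rho$ for all $i$, $n$ and $t\ge1$.
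- **(A2) Locality.** For every $u\in C(\mathcal X)$, we have $\|uQ_T-Q_Tu\|_{\rm op}\to0$.
- **(A3) Local degrees of freedom.** There is a finite measure $\nu$ with support $\mathcal X$ such that $T^{-\rho}\operatorname{tr}(uQ_{\tau T})\to\tau^\rho\int u\,d\nu$ for every $u\in C(\mathcal X)$ and $\tau>0$.

These conditions are in force throughout. Section 4.2 verifies them for Sobolev kernels of order $\beta$ in dimension $d$, with $\rho=d/(2\beta)$. In that case $1/T$ is the familiar rate $n^{-2\beta/(2\beta+d)}$.

Limits are taken as $n\to\infty$, possibly along a subsequence. The constants in $\lesssim$ do not depend on $n$, $t$ or $f^*\in\mathbb B(R)$.

### 3.2 The limiting error curve

The hardest target depends on $n$, so we work with sequences $f_n^*\in\mathbb B(R)$. Write the values of $f_n^*$ as $K^{1/2}w_n$. We say that the sequence has *profile* $(f,\mu)$ if $f_n^*\to f$ weakly in $\mathscr H$, and $\mu$ is a finite measure on $\mathcal X\times[0,\infty)$ such that
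$$\langle w_n,u\,\psi(TK)w_n\rangle_n\to\int u(x)\psi(s)\,d\mu(x,s) \tag{4}$$
for all $u\in C(\mathcal X)$ and $\psi\in C_c[0,\infty)$. The function $f$ is the large-scale shape of the target. The measure $\mu$ records how much of its squared Hilbert norm sits at location $x$ and kernel eigenvalue $s/T$. Every sequence has a subsequence with a profile (Lemma 5).

We also use a computable stopping rule, which is a variant of Mallows' $C_p$ with a late iterate in place of the data. Let $\hat h,\hat v,\hat{\mathcal I}$ denote $h,v,\mathcal I$ evaluated at $f^U$, and put $\hat P_t=(\mathrm{Id}-\alpha K\hat h)^t$. Let $\hat t$ minimize
$$\mathcal C(t)=\langle f^t-f^U,\hat v\,(f^t-f^U)\rangle_n+\frac2n\operatorname{tr}\Big[\hat v\,(\mathrm{Id}-\hat P_t)\,\hat{\mathcal I}^{-1}(\mathrm{Id}-\hat P_U)^\top\Big] \tag{5}$$
over the set $\mathcal T$ of integers in $[T/\log n,U]$.

Write $h_f=h\circ f$, and similarly $v_f$ and $\mathcal I_f$. With $c_\rho=(2-2^\rho)/\Gamma(1+\rho)$, define
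$$\mathcal R(\tau)=\int v_f(x)\,s\,e^{-2\tau h_f(x)s}\,d\mu(x,s)+c_\rho\int\frac{v_f}{\mathcal I_f}\,(\tau h_f)^\rho\,d\nu . \tag{6}$$

**Theorem 1.** *Let $\phi$ be admissible, and let $f_n^*\in\mathbb B(R)$ have profile $(f,\mu)$. For large $n$ there are events of probability at least $1-1/n$ on which the following limits hold uniformly.*

*(a) If $\alpha t/T\to\tau\in(0,\infty)$, then $T\|f^t-f_n^*\|_v^2\to\mathcal R(\tau)$.*

*(b) We have $T\min_{0\le t\le U}\|f^t-f_n^*\|_v^2\to\inf_{\tau>0}\mathcal R(\tau)$. For the logistic loss, the minimum may be taken over all $t\ge0$.*

*(c) We have $T\|f^{\hat t}-f_n^*\|_v^2\to\inf_{\tau>0}\mathcal R(\tau)$.*

The noise level in (6) is the Cramér–Rao value $1/\mathcal I$ for every loss. The loss enters only through the product $\tau h_f(x)$, which means that each location is fitted at its own speed. LogitBoost is slowest where the probabilities are extreme. By the time it has fitted those regions, it has overfitted the others.

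### 3.3 Exact worst-case error

The cost of these unequal speeds is measured by the functional
$$J_\phi(f)=\int\frac{v_f^{1+\rho}}{\mathcal I_f}\left(\frac{h_f/v_f}{\min_{\mathcal X}(h_f/v_f)}\right)^{\rho}d\nu . \tag{7}$$
Define
$$\Psi_\phi(R)=\max_{f\in\mathbb B(R)}\big(R^2-\|f\|_{\mathscr H}^2\big)^\rho J_\phi(f),\qquad \kappa_\rho=\sup_\gamma\,\inf_{\tau>0}\Big\{\int se^{-2\tau s}\,d\gamma(s)+c_\rho\tau^\rho\Big\},$$
where $\gamma$ ranges over probability measures on $[0,\infty)$. The maximum exists because weak convergence in $\mathscr H$ implies uniform convergence, and the norm is weakly lower semicontinuous. The constant $\kappa_\rho$ is positive and finite, and depends only on $\rho$.

**Theorem 2.** *Let $\phi$ be admissible.*

*(a) For fixed $f$, the supremum of $\inf_\tau\mathcal R(\tau)$ over measures $\mu$ of mass at most $r^2$ equals $\kappa_\rho\,(r^{2\rho}J_\phi(f))^{1/(1+\rho)}$.*

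*(b) The worst-case gold standard*
$$\mathfrak M_n(\phi)=\sup_{f^*\in\mathbb B(R)}\mathbb E\min_{0\le t\le U}\|f^t-f^*\|_v^2$$
*satisfies*
$$n^{1/(1+\rho)}\,\mathfrak M_n(\phi)\to\kappa_\rho\,\Psi_\phi(R)^{1/(1+\rho)} .$$
*For the logistic loss, the limit is unchanged if the minimum is taken over all $t\ge0$.*

*(c) The estimator $f^{\hat t}$, clipped to $[-R,R]$, has worst-case risk at most $(1+o(1))\,\mathfrak M_n(\phi)$.*

The last factor in (7) is at least one. Therefore
$$J_\phi(f)\ge J_*(f):=\int \frac{v_f^{1+\rho}}{\mathcal I_f}\,d\nu ,$$
with equality exactly when $h_f/v_f$ is constant. We call a loss *matched* if $h$ is proportional to $v$. A matched admissible loss is thus optimal among all admissible losses, for every radius and every kernel satisfying our assumptions.

### 3.4 Comparison with minimax lower bounds

Let $\Psi_*$ be defined like $\Psi_\phi$, with $J_*$ in place of $J_\phi$. This quantity also limits what any estimator can achieve.

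**Theorem 3.** *We have*
$$\liminf_{n\to\infty}\ n^{1/(1+\rho)}\inf_{\hat f}\sup_{f^*\in\mathbb B(R)}\mathbb E\|\hat f-f^*\|_v^2\ \ge\ \kappa_\rho^*\,\Psi_*(R)^{1/(1+\rho)},$$
*where*
$$\kappa_\rho^*=\frac{1+\rho}{\rho}\left(\frac{\sin\pi\rho}{\pi(1+\rho)(1+2\rho)}\right)^{1/(1+\rho)} .$$

Since $se^{-2\tau s}\le1/(2e\tau)$, we have $\kappa_\rho\le\inf_\tau\{1/(2e\tau)+c_\rho\tau^\rho\}$. Boosting with a matched loss therefore exceeds the minimax risk by an asymptotic factor of at most
$$\frac{\kappa_\rho}{\kappa_\rho^*}\le\Big[(1+\rho)(1+2\rho)(2-2^\rho)\,\Gamma(1-\rho)\,(2e)^{-\rho}\Big]^{1/(1+\rho)} . \tag{8}$$
The right-hand side extends continuously to $[0,1]$, so it is bounded by an absolute constant. Numerically, it equals $1.213$ at $\rho=1/2$ and stays below $1.24$. In particular, the factor does not depend on the radius or the dimension.

## 4 Consequences for various losses and kernel classes

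In this section we take $v\equiv1$, and write $J_a$ and $\Psi_a$ for the quantities attached to $\phi_a$. Thus
$$J_a(f)=\int\frac1{\mathcal I_f}\Big(\frac{\mathcal I_f}{\min\mathcal I_f}\Big)^{a\rho}d\nu ,$$
and the matched loss is $\phi_0$.

### 4.1 Ranking the losses

**Corollary 1.** *Let $0\le a<a'\le1$.*

*(a) We have $J_a(f)\le J_{a'}(f)$, with strict inequality unless $|f|$ is constant.*

*(b) There is a radius $R_{a'}\in[2\sqrt\rho,\infty)$ such that $\Psi_a(R)=\Psi_{a'}(R)$ for $R\le R_{a'}$, and $\Psi_a(R)<\Psi_{a'}(R)$ for $R>R_{a'}$.*

Take $a=1/2$ and $a'=1$. For $R>R_1$ and large $n$, AdaBoost with the rule (5) and clipping has smaller worst-case risk than the LogitBoost iterate chosen by any stopping rule. This includes rules that know $f^*$.

### 4.2 Sobolev and Matérn kernels

**Proposition 1.** *Conditions (A1)–(A3) hold, with $\nu$ a multiple of Lebesgue measure, in each of the following cases.*

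*(a) The domain is the $d$-dimensional torus, the design is a regular grid with $n=N^d$ points, and $\mathbb K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(x-x')}$. Here $\lambda_k=\lambda_{-k}>0$, $\sum_k\lambda_k=1$, and $|k|^{2\beta}\lambda_k$ has a positive limit for some $\beta>d/2$. Then $\rho=d/(2\beta)$.*

*(b) The domain is $[0,1]$, the design is $x_i=i/n$, and $\|g\|_{\mathscr H}^2$ is proportional to $\sum_{j<\beta}g^{(j)}(0)^2+\int(g^{(\beta)})^2$ for an integer $\beta\ge1$. Then $\rho=1/(2\beta)$.*

Case (b) with $\beta=1$ is, up to normalization, the kernel $1+\min(x,x')$ used in the experiments of [22]. For the shape $f(x)=Sx$, we have $J_a(f)\sim\nu(\mathcal X)e^S/(S(1-a/2))$ as $S\to\infty$. Near such a target, the worst-case error of LogitBoost is thus about $(3/2)^{2/3}$ times that of AdaBoost.

The gap is much wider in higher dimensions, and it persists over the whole ball.

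**Corollary 2.** *In case (a) with $\beta>d/2+2$, every $a\in[0,1]$ satisfies*
$$\lim_{R\to\infty}\lim_{n\to\infty}\frac{\mathfrak M_n(\phi_1)}{\mathfrak M_n(\phi_a)}=\left(\frac{1-a\rho}{1-\rho}\right)^{d/(2+2\rho)} .$$

The periodic Matérn-5/2 kernel has $\beta=(d+5)/2$. The ratio of LogitBoost to AdaBoost is then $(1+d/10)^{d(d+5)/(4d+10)}$, which grows faster than exponentially in $d$. For $d=10$, LogitBoost is worse than AdaBoost by a factor of $8$, and worse than the matched loss by a factor of $27$.

## 5 Proof of main results

Write $\Delta^t=f^t-f^*$, $A=TK$ and $Q=Q_T$. Without an argument, $h$, $v$ and $\mathcal I$ are evaluated at $f^*$. Put
$$\varepsilon=\frac{Y-p(f^*)}{\mathcal I},\qquad \xi=h\varepsilon=-\phi'(Y,f^*),\qquad P_t=(\mathrm{Id}-\alpha Kh)^t .$$
The coordinates of $\varepsilon$ are independent, centered and bounded, with variances $1/\mathcal I$.

Define $|g|_t^2=\|g\|_n^2+\|g\|_{\mathscr H}^2/t$. If $g$ has values $K^{1/2}w$, these values also equal $Q_t^{1/2}z$, where $z=(K+t^{-1}\mathrm{Id})^{1/2}w$ satisfies $\|z\|_n\le|g|_t$. Hence
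$$|\langle y,g\rangle_n|\le\|Q_t^{1/2}y\|_n\,|g|_t,\qquad \max_ig(x_i)^2\lesssim t^\rho|g|_t^2 . \tag{9}$$
For each $y$, the first inequality is attained by some $g$. Taking $y=ne_i$ shows that the second is equivalent to (A1).

We have $P_t=h^{-1/2}(\mathrm{Id}-\alpha h^{1/2}Kh^{1/2})^th^{1/2}$, and $\alpha h^{1/2}Kh^{1/2}$ has spectrum in $[0,1]$. Since $P_tKP_t^\top=P_{2t}K$ and $\operatorname{tr}Q_t\lesssim t^\rho$, it follows that
$$\|P_t\|_{\rm op}\lesssim1,\qquad \|P_tK\|_{\rm op}+\|P_tK^{1/2}\|_{\rm op}^2\lesssim\frac1{t+1},\qquad \|\mathrm{Id}-P_t\|_{\rm tr}\lesssim t^\rho . \tag{10}$$

We also use the following fact.

**(W)** *If $g_n$ is bounded in $\mathscr H$ and $\|g_n\|_n\to0$, then $g_n\to0$ uniformly and weakly.*

Indeed, (9) gives $\limsup_n\max_ig_n(x_i)^2\lesssim t^{\rho-1}$ for every $t\ge1$. The design becomes dense by (A3), and bounded subsets of $\mathscr H$ are equicontinuous.

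### 5.1 Proof of Theorem 1

The proof uses five lemmas, which are proved in Appendix A. The first two hold for large $n$ on a common event of probability at least $1-1/n$, uniformly over $f^*\in\mathbb B(R)$.

Let $\tilde\phi$ agree with $\phi$ on $[-2R-1,2R+1]$, with its second derivative extended continuously by constants outside this interval. Then $c\le\tilde\phi''\le M$ everywhere, for some $c>0$.

**Lemma 1.** *Up to time $U$, the iterates for $\phi$ and $\tilde\phi$ coincide and are bounded by $2R+1$ at the design points. For $1\le t\le U$,*
$$\Big|\|Q_t^{1/2}\xi\|_n^2-\mathbb E\|Q_t^{1/2}\xi\|_n^2\Big|\lesssim \frac{t^{\rho/2}\log n}{n}, \tag{11}$$
$$|\Delta^t|_t^2+|\mathcal L_n(f^t)-\mathcal L_n(f^*)|\lesssim\frac1t+\frac{t^\rho}n . \tag{12}$$

The second lemma says that the algorithm behaves like weighted $L^2$-boosting applied to the responses $f^*+\varepsilon$. These responses are the same for every loss.

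**Lemma 2.** *Uniformly in $t,t'\in\mathcal T$,*
$$\langle\Delta^t,\Delta^{t'}\rangle_v=\langle P_tf^*,P_{t'}f^*\rangle_v+\frac1n\operatorname{tr}\big[v(\mathrm{Id}-P_t)\mathcal I^{-1}(\mathrm{Id}-P_{t'})^\top\big]+o(1/T). \tag{13}$$

The matrices $K$ and $h$ do not commute, but (A2) allows us to evaluate (13) as if they did. On $\Omega=\mathcal X\times[0,\infty]$, define
$$q=\frac s{1+s},\qquad dm=\frac{\sin\pi\rho}{\pi}\,s^{-1-\rho}\,ds\,d\nu(x).$$

**Lemma 3.** *There is a relation $B\sim b$, read "$B$ has symbol $b$", between bounded sequences of $n\times n$ matrices and functions $b\in C(\Omega)$, with the following properties.*

*(a) Every $b$ is the symbol of some sequence, which is unique up to terms of vanishing norm. For $u\in C(\mathcal X)$ and $\psi\in C[0,\infty]$, we have $u\sim u(x)$ and $\psi(A)\sim\psi(s)$.*

*(b) The relation respects sums, products, adjoints, inverses of nonvanishing symbols, and continuous functions of symmetric matrices. Nonnegative symbols have positive semidefinite representatives, and $\limsup_n\|B\|_{\rm op}\le\|b\|_\infty$.*

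*(c) If $B\sim b$, then $T^{-\rho}\operatorname{tr}(QB)\to\int qb\,dm$.*

**Lemma 4.** *Suppose that $f_n^*\to f$ weakly and $\alpha t/T\to\tau\in(0,\infty)$. Then $P_tA^{1/2}\sim\sqrt s\,e^{-\tau h_fs}$. Moreover, $\mathrm{Id}-P_t=QB$ for some $B\sim(1-e^{-\tau h_fs})/q$.*

**Lemma 5.** *Every sequence in $\mathbb B(R)$ has a subsequence with a profile. A pair $(f,\mu)$ is the profile of a sequence in $\mathbb B(R)$ if and only if $\|f\|_{\mathscr H}^2+|\mu|\le R^2$, where $|\mu|$ is the total mass. For such a sequence, $\langle w_n,Bw_n\rangle_n\to\int b\,d\mu$ whenever $B\sim b$ and $b$ vanishes at $s=\infty$.*

**Part (a).** Take $t'=t$ in (13). By Lemmas 4 and 5,
$$T\|P_tf^*\|_v^2=\|v^{1/2}P_tA^{1/2}w_n\|_n^2\to\int v_f\,s\,e^{-2\tau h_fs}\,d\mu .$$
Since $T/n=T^{-\rho}$, Lemmas 3 and 4 show that $T$ times the trace term tends to
$$\int\frac{v_f}{\mathcal I_f}\,(1-e^{-\tau h_fs})^2\,dm .$$
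Now $(1-e^{-zs})^2=2(1-e^{-zs})-(1-e^{-2zs})$, and
$$\frac{\sin\pi\rho}{\pi}\int_0^\infty(1-e^{-zs})\,s^{-1-\rho}\,ds=\frac{z^\rho}{\Gamma(1+\rho)} .$$
These identities give (6).

**Part (b).** Since $\mathcal R$ is continuous, part (a) holds uniformly for $t/T$ in compact subsets of $(0,\infty)$. It remains to show that very early and very late iterates cannot do better.

*Early iterates.* Fix $\chi\in C_c[0,\infty)$ with $0\le\chi\le1$. Put $y=\chi(A)\,v\,\chi(A)A^{1/2}w_n$ and $b_\chi=\int\chi^2v_fs\,d\mu$. By Lemma 5,
$$\sqrt T\langle f^*,y\rangle_n\to b_\chi,\qquad \limsup_n\,\langle y,v^{-1}y\rangle_n\le b_\chi .$$
The vector $y$ is bounded and lies in eigenspaces of $K$ with eigenvalues $O(1/T)$. Hence $|Ky|_T\lesssim1/T$, with a constant depending on $\chi$. For $t\le T$, the update (2) and the bounds (9), (11) and (12) give
$$|\langle f^t,y\rangle_n|\le\alpha\sum_{j<t}\Big(|\langle\xi,Ky\rangle_n|+M\|\Delta^j\|_n\|Ky\|_n\Big)\lesssim\frac{\sqrt t}{T}.$$
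Applying the Cauchy–Schwarz inequality to $\langle f^*-f^t,y\rangle_n$, we obtain, for $\eta\in(0,1)$,
$$\liminf_n\ T\min_{t\le\eta T}\|\Delta^t\|_v^2\ge b_\chi-C_\chi\sqrt\eta .$$
As $\chi\uparrow1$, the quantity $b_\chi$ increases to $\mathcal R(0+)$, which is at least $\inf\mathcal R$.

*Late iterates.* Let $G_t$ be the gradient of $\mathcal L_n$ in $\mathscr H$ at $f^t$. For a convex $M$-smooth objective and $\alpha\le1/M$, the norm $\|G_t\|_{\mathscr H}$ is non-increasing, and each step lowers the objective by at least $\alpha\|G_t\|_{\mathscr H}^2/2$. By Lemma 1, these facts apply for $t\le U$. For the logistic loss, $\phi''\le M=1/4$ everywhere, so they apply for all $t$.

Fix $L\ge1$. Using (12) at times $\lceil LT\rceil$ and $2\lceil LT\rceil$, we find that
$$\|G_t\|_{\mathscr H}^2\lesssim L^{\rho-1}T^{-2}\qquad\text{for }t\ge2\lceil LT\rceil .$$
Fix $\ell\ge1$ and let $j=\lceil\ell T\rceil$. Write $\xi=[\phi'(Y,f^t)-\phi'(Y,f^*)]-\phi'(Y,f^t)$. Since $Q_j\preceq\mathrm{Id}$ and $Q_j\preceq jK$,
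$$\|Q_j^{1/2}\xi\|_n\le M\|\Delta^t\|_n+\sqrt j\,\|G_t\|_{\mathscr H} .$$
By (11) and (A3), the left side is at least $c(\ell^\rho/T)^{1/2}$ for large $n$. The last term is at most $C(\ell L^{\rho-1}/T)^{1/2}$. Choosing first $\ell$ and then $L$ large makes $T\|\Delta^t\|_v^2$ exceed any given constant for all these $t$. This proves (b).

**Part (c).** By (9) and (12), the weights $\hat h,\hat v,\hat{\mathcal I}$ differ from $h,v,\mathcal I$ by $O(n^{-c})$ at the design points, for some $c>0$. The bounds (10) also hold for $\hat P_t$. Therefore
$$P_t-\hat P_t=\alpha\sum_{j<t}P_{t-1-j}K(\hat h-h)\hat P_j$$
has norm $O(n^{-c}\log n)$.

Remove the hats in (5) one factor at a time. In the trace, at least one remaining factor has trace norm $O(U^\rho)$, and the first term is controlled by (12). The total change is therefore $o(1/T)$. Expanding the square and using (13) gives
$$\mathcal C(t)-\|\Delta^U\|_v^2=\|\Delta^t\|_v^2-2\langle P_tf^*,P_Uf^*\rangle_v+o(1/T).$$
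By (13), $\|P_tf^*\|_v^2\le\|\Delta^t\|_v^2+o(1/T)$. By (10), $\|P_Uf^*\|_v^2\lesssim1/(T\log n)$. The right side is thus $(1+o(1))\|\Delta^t\|_v^2+o(1/T)$, uniformly on $\mathcal T$. Parts (a) and (b) complete the proof. ∎

### 5.2 Proof of Theorem 2

Put $b=r^2\max(v_f/h_f)$ and $V=\int v_fh_f^\rho/\mathcal I_f\,d\nu$, so that $b^\rho V=r^{2\rho}J_\phi(f)$. If $\mu=0$, then $\inf\mathcal R=0$. Otherwise, let $\gamma$ be the law of $h_f(x)s$ under $\mu/|\mu|$. Then
$$\mathcal R(\tau)\le b\int se^{-2\tau s}\,d\gamma(s)+c_\rho V\tau^\rho .$$
For every $\gamma$, equality is attained by a measure $\mu$ of mass $r^2$ located at a maximizer of $v_f/h_f$. Rescaling $\tau$ by $(b/V)^{1/(1+\rho)}$, and $s$ by the reciprocal, proves (a).

The gold standard is at most $\|f^*\|_v^2\lesssim1$, and the error of the clipped estimator is also bounded. Since $T/n\to0$, the exceptional events in Theorem 1 do not affect the rescaled expectations.

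For the upper bounds in (b) and (c), take nearly worst targets, pass to a subsequence with a profile, and apply Theorem 1 and part (a) with $r^2=R^2-\|f\|_{\mathscr H}^2$. Clipping can only reduce the error. For the lower bound in (b), Lemma 5 realizes every pair $(f,\mu)$ with $|\mu|\le R^2-\|f\|_{\mathscr H}^2$. ∎

### 5.3 Proof of Theorem 3

Fix $f$ and $r>0$ with $\|f\|_{\mathscr H}^2+r^2<R^2$. Let $b\ge0$ be continuous with compact support in $\mathcal X\times(0,\infty)$, and suppose that $\int b^2/s\,dm<r^2$. Choose $B=\psi(A)B'$, where $B'\sim b$ and $\psi\in C_c(0,\infty)$ satisfies $\psi b=b$.

Consider the prior $f^*=f+g$, where $g$ has values $BZ$ and $Z\sim N(0,\mathrm{Id})$. With $A^\dagger$ the pseudoinverse,
$$\|g\|_{\mathscr H}^2=T^{-\rho}\,\|(A^\dagger)^{1/2}BZ\|_2^2 .$$
By Lemma 3, the mean of this quantity tends to $\int b^2/s\,dm$. Gaussian concentration then shows that $\|g\|_{\mathscr H}\le r$ outside an event of probability $e^{-cT^\rho}$.

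When $\|g\|_{\mathscr H}\le r$, we also have $\|g\|_n^2\lesssim1/T$. By (W), uniformly over such $g$, we get $\|g\|_\infty\to0$, and $f^*\in\mathbb B(R)$ for large $n$. It suffices to consider estimators with values in $[-R,R]$. For these, the exceptional event contributes $o(1/T)$ to the Bayes risk, and $v$ may be replaced by $v_f$ at the cost of a factor $1+o(1)$.

Let $\bar{\mathcal I}=\mathbb E\,\mathcal I(f^*)$, which has symbol $\mathcal I_f$. The van Trees inequality [12] states that every estimator $\hat g$ satisfies
$$\mathbb E(\hat g-BZ)(\hat g-BZ)^\top\succeq B(\mathrm{Id}+B^\top\bar{\mathcal I}B)^{-1}B^\top .$$
By Lemma 3, the lower limit in the theorem is therefore at least $\int v_fb^2/(1+\mathcal I_fb^2)\,dm$.

Now let $b^2$ increase to $\mathcal I_f^{-1}(\sqrt{\tau v_fs}-1)_+$. For this limit,
$$\int\frac{b^2}s\,dm=\frac{\sin\pi\rho}{\pi}\,\frac{\tau^{1+\rho}J_*(f)}{(1+\rho)(1+2\rho)},\qquad \int\frac{v_fb^2}{1+\mathcal I_fb^2}\,dm=\frac{\sin\pi\rho}{\pi}\,\frac{\tau^\rho J_*(f)}{\rho(1+2\rho)} .$$
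Choose $\tau$ so that the first integral equals $r^2$. The second then equals $\kappa_\rho^*(r^{2\rho}J_*(f))^{1/(1+\rho)}$. Taking the supremum over $r$ and $f$ proves the claim. ∎

### 5.4 Proof of Corollary 1

Part (a) is immediate from the formula for $J_a$, since $\nu$ has full support. For part (b), note that $J(0)=4\nu(\mathcal X)$ does not depend on the loss, and that $\Psi_{a'}(R)/R^{2\rho}$ is non-decreasing and left-continuous in $R$.

If $z=\|f\|_{\mathscr H}$, then $J_{a'}(f)\le\nu(\mathcal X)/\min\mathcal I_f\le J(0)e^{z^2/4}$. Hence $\Psi_{a'}(R)=R^{2\rho}J(0)$ for $R\le2\sqrt\rho$. This equality fails for large $R$, because $J_{a'}(Rg/2)\to\infty$ for any unit vector $g\in\mathscr H$. It therefore holds exactly on an interval $(0,R_{a'}]$. On this interval $\Psi_a=\Psi_{a'}$, since $R^{2\rho}J(0)\le\Psi_a\le\Psi_{a'}$.

Conversely, suppose that $\Psi_a(R)=\Psi_{a'}(R)$, and let $f$ attain $\Psi_a(R)$. Then $\|f\|_{\mathscr H}<R$, the function $f$ also attains $\Psi_{a'}(R)$, and $|f|$ equals a constant $c$ by part (a).

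If $c>0$, choose $g\in\mathscr H$ such that $\tilde g=\operatorname{sign}(f)g$ is not constant. This is possible because (A3) makes $\mathscr H$ infinite-dimensional. As $\eta\downarrow0$,
$$\log J_{a'}(f+\eta g)+\log J_{a'}(f-\eta g)-2\log J_{a'}(f)=\eta\,a'\rho\tanh(c/2)\,(\max\tilde g-\min\tilde g)+O(\eta^2).$$
The corresponding second difference of $\log(R^2-\|f\|_{\mathscr H}^2)$ is $O(\eta^2)$, which contradicts maximality. Thus $f=0$, and so $R\le R_{a'}$. ∎

### 5.5 Proof of Corollary 2

Let $k_0=\mathbb K(\cdot,0)$. Testing with $f=(R-1)k_0$ shows that $\Psi_a(R)\gtrsim e^RR^{-d}$; in this proof, constants do not depend on $R$. On the other hand, $J_a(f)\lesssim e^S$, where $S=\|f\|_\infty$. Hence a maximizer $f$, for any value of $a$, has $S\ge R-O(\log R)$.

By symmetry we may assume that $f(0)=S$. Then
$$\|f-Sk_0\|_{\mathscr H}^2=\|f\|_{\mathscr H}^2-S^2=O(R\log R).$$
Since $\beta>d/2+2$, the space $\mathscr H$ embeds in $C^2$, and so $f/S\to k_0$ in $C^2$. All the $\lambda_k$ are positive, so $|k_0|<1$ away from the origin, and $k_0$ has a negative definite Hessian there.

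Laplace's method now gives $\int\mathcal I_f^{-b}\,d\nu\sim Ce^{bS}(bS)^{-d/2}$ for each $b>0$, with $C$ depending only on the kernel. Along any such family of maximizers, therefore,
$$J_{a'}(f)\sim Ce^SS^{-d/2}(1-a'\rho)^{-d/2}\qquad\text{for every }a'\in[0,1].$$
Applying this to the maximizers for $a$ and for $1$ yields $\Psi_1/\Psi_a\to((1-a\rho)/(1-\rho))^{d/2}$. The claim follows from Theorem 2. ∎

## 6 Discussion

For the kernels considered here, the likelihood has no general advantage under early stopping. All admissible losses extract the same local information from binary labels, and they differ only in how they distribute smoothing over the domain. The best loss is the one matched to the measure of error. For the squared error of the log-odds this is $e^{-u}-u$, for the weight $\mathcal I^{1/2}$ it is the exponential loss, and for the Kullback–Leibler weight it is the logistic loss.

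The comparison has some limits. It concerns worst cases: if $\mu$ sits where $\mathcal I_f$ is largest, then (6) favors LogitBoost. It lets $n$ grow with $R$ and $d$ fixed, so the large ratios of Corollary 2 may require very large samples. For losses other than the logistic, the lower bounds cover only $t\le U$. This last restriction does not affect the comparison with LogitBoost.

Two questions remain open. The ratio in Corollary 2 tends to one as $\beta\to\infty$, which suggests that all admissible losses tie for kernels with exponential eigendecay, a case our assumptions exclude. Also, for the squared error of the probabilities, where $v=\mathcal I^2$, the matched loss is not convex. It would be interesting to know whether Theorem 1 still describes it.

## Appendix A. Proof of technical lemmas

We use three standard inequalities for independent, centered, uniformly bounded variables $z_i$. For a fixed vector $y$, a fixed matrix $B$, and fixed symmetric $n\times n$ matrices $B_i$, each of the following holds with probability at least $1-n^{-5}$:

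- Hoeffding: $|y^\top z|\lesssim\|y\|_2\sqrt{\log n}$.
- Hanson–Wright [17]: $|z^\top Bz-\mathbb Ez^\top Bz|\lesssim\|B\|_F\log n$.
- Matrix Hoeffding [21]: $\|\sum_iz_iB_i\|_{\rm op}\lesssim\|\sum_iB_i^2\|_{\rm op}^{1/2}\sqrt{\log n}$.

They are applied $O(n^2)$ times below. The event in Lemmas 1 and 2 is the one on which all these applications succeed.

### A.1 Proof of Lemma 1

The bound (11) is the Hanson–Wright inequality with $\|Q_t\|_F^2\le\operatorname{tr}Q_t\lesssim t^\rho$. It implies that $\|Q_t^{1/2}\xi\|_n^2\lesssim(t^\rho+\log^2n)/n$.

Run the algorithm with $\tilde\phi$. Its empirical loss $\tilde{\mathcal L}_n$ is convex and $M$-smooth on $\mathscr H$. For such an objective and $\alpha\le1/M$, gradient descent from zero satisfies the second inequality below [14, Theorem 1], while the first follows from $\tilde\phi''\ge c$:
$$-\langle\xi,\Delta^t\rangle_n+\frac c2\|\Delta^t\|_n^2\ \le\ \tilde{\mathcal L}_n(f^t)-\tilde{\mathcal L}_n(f^*)\ \le\ \frac{\|f^*\|_{\mathscr H}^2-\|\Delta^t\|_{\mathscr H}^2}{2\alpha t}. \tag{14}$$
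By (9), this gives $|\Delta^t|_t^2\lesssim1/t+\|Q_t^{1/2}\xi\|_n|\Delta^t|_t$. Since $\log^2n/n\le1/U$ for large $n$, both bounds in (12) follow for $\tilde\phi$.

For $t\le\sqrt T$, inequality (14) also gives
$$\|\Delta^t\|_{\mathscr H}^2\le R^2+2\alpha t\,\|Q_t^{1/2}\xi\|_n|\Delta^t|_t=R^2+o(1).$$
For $\sqrt T<t\le U$, the bounds (9) and (12) give $\max_i\Delta^t(x_i)^2\lesssim t^{\rho-1}\log^2n=o(1)$. In both cases $|f^t(x_i)|\le2R+1$, so the iterates for $\tilde\phi$ are also those for $\phi$. ∎

### A.2 Proof of Lemma 2

In this proof, $\tilde O$ hides powers of $\log n$. Put $\zeta=\phi''(Y,f^*)-h$, whose coordinates are independent, centered and bounded. Taylor expansion gives
$$\phi'(Y,f^j)=h(\Delta^j-\varepsilon)+\zeta\Delta^j+r^j,\qquad |r^j_i|\lesssim\Delta^j(x_i)^2 .$$
Let $\Lambda^t=-P_tf^*+(\mathrm{Id}-P_t)\varepsilon$. Unrolling (2) yields
$$\Delta^t-\Lambda^t=-\alpha\sum_{j<t}P_{t-1-j}K\,(\zeta\Delta^j+r^j). \tag{15}$$
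By (9) and (12), we have $|\Delta^j|_U=\tilde O((j+1)^{-1/2})$ and $\|r^j\|_n=\tilde O((j+1)^{\rho/2-1})$.

To control the term in $\zeta$, let $q_i$ be the columns of $Q_U^{1/2}$. Then $\sum_i(q_iq_i^\top)^2\preceq\max_i(Q_U)_{ii}\,Q_U$. The matrix Hoeffding inequality and (A1) give $\|Q_U^{1/2}\zeta Q_U^{1/2}\|_{\rm op}=\tilde O(T^{-1/2})$. By the factorization preceding (9),
$$|\langle g_1,\zeta g_2\rangle_n|\le\tilde O(T^{-1/2})\,|g_1|_U|g_2|_U\qquad\text{for all }g_1,g_2\in\mathscr H .$$
If $\|y\|_n=1$ and $l<U$, then (10) shows that $g_1=KP_l^\top y$ satisfies $|g_1|_U\lesssim1/(l+1)$. Hence
$$\|P_lK\zeta\Delta^j\|_n\le\tilde O(T^{-1/2})\,\frac{|\Delta^j|_U}{l+1}.$$
Inserting these bounds in (15), we obtain for $t\in\mathcal T$ that
$$\|\Delta^t-\Lambda^t\|_n\le\tilde O(1)\sum_{j<t}\frac{T^{-1/2}(j+1)^{-1/2}+(j+1)^{\rho/2-1}}{t-j}=\tilde O(T^{\rho/2-1}).$$
Since $\|\Delta^t\|_n=\tilde O(T^{-1/2})$ and $\rho<1$, replacing $\Delta$ by $\Lambda$ changes the left side of (13) by $o(1/T)$.

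The two main terms of (13) sum to $\mathbb E\langle\Lambda^t,\Lambda^{t'}\rangle_v$. By Hoeffding's inequality and (10), the terms linear in $\varepsilon$ are $\tilde O((nT)^{-1/2})$. By the Hanson–Wright inequality and (10), the quadratic term deviates from its mean by $\tilde O(T^{\rho/2}/n)$. Both quantities are $\tilde O(T^{-1-\rho/2})$. ∎

### A.3 Proof of Lemma 3

Let $\mathfrak A$ be the $C^*$-algebra of bounded matrix sequences modulo those whose norms tend to zero. Its norm is $\limsup_n\|B\|_{\rm op}$. By (A2), the classes of the multipliers $u$ and of $Q$ generate a commutative subalgebra. Gelfand theory then provides a unital $*$-homomorphism $C(\Omega)\to\mathfrak A$ that sends $u(x)$ to the class of $u$, and $q$ to the class of $Q$.

We write $B\sim b$ when $B$ represents the image of $b$. Parts (a) and (b) are general properties of such homomorphisms. Real symbols have real representatives, because they are limits of real polynomials in $q$ with coefficients in $C(\mathcal X)$.

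For part (c), note that $|T^{-\rho}\operatorname{tr}(QB)|\lesssim\|B\|_{\rm op}$ and that $q\,dm$ is a finite measure. By density, it suffices to treat $b=uq^k$. For $|1-\tau|<1$,
$$\tau^{-1}T^{-\rho}\operatorname{tr}(uQ_{\tau T})=\sum_{k\ge0}(1-\tau)^k\,T^{-\rho}\operatorname{tr}(uQ^{k+1}).$$
By (A3), the left side tends to
$$\tau^{\rho-1}\int u\,d\nu=\int\frac{us}{1+\tau s}\,dm=\sum_{k\ge0}(1-\tau)^k\int uq^{k+1}\,dm .$$
The coefficients are bounded uniformly in $n$ and $k$, so each of them converges to its counterpart. ∎

### A.4 Proof of Lemma 4

Weak convergence in $\mathscr H$ implies uniform convergence, so $h\sim h_f$. Put $A_h=h^{1/2}Ah^{1/2}$ and $W=h^{-1}(\mathrm{Id}-Q)+Q$. The symbol of $W$ is strictly positive. Since $(h^{-1}+A)(\mathrm{Id}-Q)=W$,
$$(h^{-1}+A)^{-1}=(\mathrm{Id}-Q)W^{-1}=W^{-\top}(\mathrm{Id}-Q).$$
It follows that
$$(\mathrm{Id}+A_h)^{-1}=h^{-1/2}(h^{-1}+A)^{-1}h^{-1/2}\sim\frac1{1+h_fs},$$
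and hence $F(A_h)\sim F(h_fs)$ for every $F\in C[0,\infty]$.

The spectrum of $A_h$ lies in $[0,T/\alpha]$. Uniformly on this interval,
$$F_n(z):=(1+z)(1-\alpha z/T)^t=(1+z)e^{-\tau z}+o(1),$$
$$H_n(z):=\frac{1+z}z\big(1-(1-\alpha z/T)^t\big)=\frac{1+z}z(1-e^{-\tau z})+o(1).$$
The two expressions for $(h^{-1}+A)^{-1}$ give
$$P_tA^{1/2}=h^{-1/2}F_n(A_h)\,h^{-1/2}W^{-\top}\big(Q(\mathrm{Id}-Q)\big)^{1/2},$$
$$\mathrm{Id}-P_t=Q\,W^{-1}h^{-1/2}H_n(A_h)\,h^{1/2}.$$
Every factor has a symbol, and multiplying the symbols proves both claims. ∎

### A.5 Proof of Lemma 5

A subsequence with a profile exists by weak compactness, a diagonal argument and the Riesz representation theorem. The limit in (4) is a positive measure by Lemma 3(b), and it extends by density to all symbols that vanish at $s=\infty$.

*The bound on the mass.* Write the values of a fixed $f\in\mathscr H$ as $K^{1/2}w_n^0$. For $\psi\in C_c[0,\infty)$, let $g_n$ have values $K^{1/2}\psi^2(A)w_n^0$. Fact (W) applies to $g_n$, so
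$$\|\psi(A)w_n^0\|_n^2=\langle g_n,f\rangle_{\mathscr H}\to0 .$$
Thus subtracting a fixed function from a sequence does not change its measure. It follows that
$$|\mu|\le\limsup_n\|f_n^*-f\|_{\mathscr H}^2\le R^2-\|f\|_{\mathscr H}^2 .$$

*The converse.* Fix $\omega\in\mathcal X\times(0,\infty)$. Choose $b\in C(\Omega)$ with $0\le b\le1$ that equals one only at $\omega$, and a positive semidefinite $B\sim b$. By Lemma 3(c),
$$\int qb^k\,dm\lesssim\liminf_n\|B\|_{\rm op}^k$$
uniformly in $k$. The measure $q\,dm$ has full support, so $\|B\|_{\rm op}\to1$.

Let $y^\omega$ be a top eigenvector of $B$ with $\|y^\omega\|_n=1$. For any $B'\sim b'$ and $\eta>0$, we have $|b'-b'(\omega)|^2\le\eta+C_\eta(1-b)$ on $\Omega$. Therefore
$$\|B'y^\omega-b'(\omega)y^\omega\|_n\to0 .$$
In particular, vectors attached to distinct points are asymptotically orthogonal.

Now let $\mu=\sum_kc_k\delta_{\omega_k}$ be a finite sum of such point masses. Choose $\psi\in C_c(0,\infty)$ equal to one at their second coordinates, and let $g_n$ have values $K^{1/2}\psi(A)\sum_k\sqrt{c_k}\,y^{\omega_k}$. Then $\|g_n\|_{\mathscr H}^2\to|\mu|$, and $g_n\to0$ weakly by (W). So $f+g_n$ has profile $(f,\mu)$, and it lies in $\mathbb B(R)$ after multiplication by a factor tending to one. A general $\mu$ is a weak limit of such sums with the same mass, and a diagonal argument completes the proof. ∎

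### A.6 Proof of Proposition 1

**Case (a).** The discrete Fourier basis diagonalizes $K$, with eigenvalues $\bar\lambda_k=\sum_{l\in\mathbb Z^d}\lambda_{k+Nl}$, indexed modulo $N$. For $|k|_\infty\le3N/4$, we have $\bar\lambda_k=\lambda_k+O(n^{-1/\rho})\lesssim\lambda_k$. The diagonal of $Q_t$ is constant and $\operatorname{tr}Q_t\lesssim t^\rho$, which gives (A1).

For $t\asymp T$,
$$\operatorname{tr}Q_t=\sum_{k\in\mathbb Z^d}\frac{t\lambda_k}{1+t\lambda_k}+O(tn^{1-1/\rho}).$$
The error is $o(t^\rho)$, and a Riemann sum shows that the main term is asymptotic to a positive multiple of $t^\rho$. Since the grid equidistributes, (A3) follows.

For $u(x)=e^{2\pi il\cdot x}$, the commutator in (A2) has norm $\max_k|q(T\bar\lambda_{k+l})-q(T\bar\lambda_k)|$. Because $Tn^{-1/\rho}\to0$, we may replace $\bar\lambda$ by $\lambda$. For bounded $k$, both terms tend to one. For large $k$, the ratio $\lambda_{k+l}/\lambda_k$ is close to one. The norm thus tends to zero, and (A2) follows by density of the trigonometric polynomials.

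**Case (b).** We use the standard Sobolev and sampling inequalities
$$\|g\|_\infty^2\lesssim t^\rho\big(\|g\|_{L^2}^2+\|g\|_{\mathscr H}^2/t\big),\qquad \|g\|_{L^2}^2\lesssim\|g\|_n^2+n^{-2\beta}\|g\|_{\mathscr H}^2 .$$
They give the second bound in (9), and hence (A1), for $t\le n^{2\beta}$. For larger $t$, we have $n(Q_t)_{ii}\le n\le t^\rho$.

Next consider the periodic space with squared norm proportional to $(\int g)^2+\int(g^{(\beta)})^2$, which falls under case (a) up to scaling. Both spaces contain the functions of mean zero whose derivatives of order below $\beta$ vanish at both endpoints. This subspace has finite codimension in each, and the two norms agree on it. The kernels therefore differ by a kernel of finite rank. The two matrices $Q_t$ then differ by a matrix of bounded rank and norm at most one, which gives (A3).

Finally, let $u$ be smooth and $\|y_1\|_n=\|y_2\|_n=1$. For $j=1,2$, let $g_j$ be the ridge fit with values $Qy_j$. It satisfies
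$$\langle y_j,g\rangle_n=\langle g_j,g\rangle_n+T^{-1}\langle g_j,g\rangle_{\mathscr H}\qquad\text{for all }g\in\mathscr H .$$
Taking $g=ug_2$ for $j=1$ and $g=ug_1$ for $j=2$, and subtracting, gives
$$\langle y_1,(uQ-Qu)y_2\rangle_n=T^{-1}\big(\langle g_1,ug_2\rangle_{\mathscr H}-\langle ug_1,g_2\rangle_{\mathscr H}\big).$$
The top-order terms cancel by the Leibniz rule. The right side is therefore bounded by a multiple of
$$T^{-1}\big(\|g_1\|_{\mathscr H}\|g_2\|_{C^{\beta-1}}+\|g_1\|_{C^{\beta-1}}\|g_2\|_{\mathscr H}\big).$$
Since $|g_j|_T\le1$, fact (W) shows that $g_j/\sqrt T\to0$ weakly, for any choice of the sequences $y_j$. (That fact uses only (A1) and (A3).) The embedding of $\mathscr H$ in $C^{\beta-1}$ is compact, so the bound tends to zero. Density of the smooth functions gives (A2). ∎

## References

[1] D. Bean, P. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

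[2] E. Belitser and B. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.*, 1995.

[3] P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *JASA*, 2003.

[4] A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.

[5] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[6] C. Carter, G. Eagleson and B. Silverman. A comparison of the Reinsch and Speckman splines. *Biometrika*, 1992.

[7] D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.*, 1990.

[8] S. Efromovich. On nonparametric regression for IID observations in a general setting. *Ann. Statist.*, 1996.

[9] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 1997.

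[10] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Ann. Statist.*, 2000.

[11] P. Gérard. Microlocal defect measures. *Comm. Partial Differential Equations*, 1991.

[12] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

[14] S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[15] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 1980.

[16] G. Raskutti, M. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 2014.

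[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[18] M. Schölpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.

[19] B. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 1984.

[20] H. Taheri, R. Pedarsani and C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. *AISTATS*, 2020.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] Y. Wei, F. Yang and M. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. arXiv:1707.01543.

[23] J. Wu, P. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.

[24] Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

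[25] Q. Zhao. Covariate balancing propensity score by tailored loss functions. *Ann. Statist.*, 2019.
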